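# The Sample Complexity of Distance Metric Learning with Dropout on the Similar Pair: A Matrix Discrepancy Approach

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A Mahalanobis metric on $d$ features has order $d^2$ parameters, and learning one from triplets takes order $d^2$ examples in the worst case. Qian et al. proposed dropout as a remedy and explained it by the regularizer that it induces in expectation. We determine what dropout achieves when nothing is assumed about the data distribution or about the norm or rank of the metric. Split the features into $B$ blocks, and drop blocks of the two similar examples at a fixed rate, taking the dissimilar example as the origin. Then $O(d\sqrt B)$ examples suffice for every positive semi-definite metric with small dropout loss on the training set to have small triplet error. For dropout of single features this is $O(d^{3/2})$.

For equal blocks, with $B$ a large power of two, we prove three further results. No learner can improve on the order $d\sqrt B$. Without the semi-definite constraint, order $d^2$ examples are still needed. If dropout at a fixed rate of at most $1/4$ is replaced by its induced regularizer, the exact order becomes $\min\{dB,d^{3/2}\}$, which can be polynomially larger. The upper bounds reduce over-fitting to matrix discrepancy.

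**Categories and Subject Descriptors**

I.2.6 [**Artificial Intelligence**]: Learning

**General Terms**

Algorithms, Theory

**Keywords**

Distance Metric Learning, Dropout, Sample Complexity, Discrepancy

## 1. INTRODUCTION

Distance metric learning (DML) looks for a positive semi-definite (PSD) matrix under which similar examples are closer than dissimilar ones. The matrix has $d(d+1)/2$ free entries, so it can memorize a training set much larger than the dimension. Qian, Hu, Jin, Pei and Zhu [16] brought dropout to DML to counter this. In their dropout on the training data, only the similar pair of a triplet is perturbed, and the expected effect is a trace norm penalty. Their experiments show that over-fitting is reduced. Their theorems, however, concern the convergence of the optimizer and do not bound the test error.

Two questions remain from that work. Does dropout remove the quadratic dependence on the dimension? And is it statistically the same as the regularizer that it induces?

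The usual norm based bounds do not answer the first question. For features in $[-1,1]$ and a trace penalty of constant weight, their worst case is again of order $d^2$. Dropout at a fixed rate is also invariant to rescaling the features, so it does not confine the metric to any fixed ball.

We answer both questions for dropout that acts on $B$ blocks of features of the similar pair. Our scheme differs from that of [16] in two ways. It uses a fixed rate with independent masks, and it centers the triplet at the dissimilar example. This lets us avoid any assumption on the size of the data. For bounded features, we also obtain upper bounds for the Gaussian noise and the trace penalty of [16]. Our contributions are as follows.

- At any fixed dropout rate and for every distribution, the test error of every PSD metric is at most a constant times its dropout loss on the training set, plus a term that vanishes when $n\gg d\sqrt B$. For equal blocks, with $B$ a large power of two, this order is optimal for all learners.
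- For the induced regularizer at a rate $q\le1/4$, the order is $\min\{dB/q^2,\ d^{3/2}/q,\ d^2\}$. It is optimal for equal blocks with $B\ge2$ a power of two. At a fixed rate and $B=\sqrt d$, dropout needs $d^{5/4}$ examples and its regularizer needs $d^{3/2}$.
- The gain depends on the PSD constraint. For the same blocks as in the first lower bound, a small dropout loss of an indefinite matrix does not guarantee generalization before order $d^2$ examples.

Section 2 reviews earlier work. Section 3 gives the results for dropout, and Section 4 compares them with regularization. Section 5 concludes. All proofs are in the appendix.

## 2. RELATED WORK

Generalization bounds for DML usually involve a norm of the metric and a bound on the data [5, 11, 18], and they improve for low rank metrics on nearly isotropic data [11]. Alon et al. [1] study embeddings of a finite set learned from triplets. They use random projection to show that a multiplicative gap between the two distances makes the sample complexity nearly linear. The case $B=1$ of our Theorem 3 is an analogue of this result for linear metrics.

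The closest results concern matrix completion. Shamir and Shalev-Shwartz [17] showed that a trace norm bound of order $d$ gives sample complexity of order $d^{3/2}$ under arbitrary sampling. Ledent et al. [13] extended this, up to logarithms, to bounded side information. So the exponent $3/2$ is known for a trace norm ball with bounded data, and Corollary 1(c) below is a counterpart for DML. Our main theorems assume neither a norm bound nor bounded data. They have no logarithm of $d$ at fixed accuracy, and they determine the dependence on the block structure. To our knowledge, the order $d\sqrt B$ and its separation from the induced regularizer are new.

Dropout has been analyzed as a data dependent regularizer for linear models [19], for matrix factorization [6] and with block masks [15]. Arora et al. [3] derive generalization bounds for it, including bounds for matrix completion under a product sampling distribution.

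Our proofs use several known tools. The discrepancy bounds are due to Banaszczyk [4] and to Kyng, Luh and Song [12], who build on the solution of the Kadison–Singer problem [14]. The reweighting in Lemma 1 follows ideas of Forster [9] and Cohen et al. [7]. The counting argument in Lemma 2 is that of Alon, Hanneke, Holzman and Moran [2].

## 3. GENERALIZATION OF DML WITH DROPOUT

A triplet $\tau=(\mathbf x,\mathbf x^+,\mathbf x^-)$ says that $\mathbf x$ should be closer to $\mathbf x^+$ than to $\mathbf x^-$. Put
$$\mathbf a=\mathbf x-\mathbf x^-,\qquad \mathbf b=\mathbf x^+-\mathbf x^-,\qquad \mathbf z=\mathbf x-\mathbf x^+=\mathbf a-\mathbf b .$$
For a symmetric matrix $M$, write $D(\mathbf y)=\mathbf y^\top M\mathbf y$. The gap of the triplet and the test error of $M$ are
$$g=D(\mathbf a)-D(\mathbf z),\qquad \mathrm{err}(M)=\Pr[g\le0].$$
The plain hinge loss is $\ell_0=[1-g]_+$. For each loss $\ell$, we write $L$ for its expectation and $\hat L$ for its average on the training set.

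We consider two ways of sampling.

- In the *triplet model*, the training set consists of $n$ i.i.d. triplets.
- In the *point model*, we draw $n\ge3$ i.i.d. labeled points and average over all ordered triples of distinct indices. A triple is valid if its first two points share a label that the third does not have. Invalid triples contribute zero to every loss and to the error. The test triple consists of three fresh points.

Throughout, $C$ and $c$ are positive absolute constants unless stated otherwise, and $C_q$ depends only on $q$. We write
$$\varepsilon_n(V)=\frac Vn\,\ln^2\!\Big(e+\frac nV\Big).$$
This depends only on $n/V$ and tends to zero as $n/V$ grows.

### 3.1 Applying Dropout to the Similar Pair

Fix a partition of the features into $B$ blocks. Let $\mathbf y_{[l]}$ be the restriction of $\mathbf y$ to block $l$, padded with zeros. Let $P(S)$ be the block diagonal part of a matrix $S$. By Cauchy–Schwarz,
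$$S\preceq B\,P(S)\quad\text{for all }S\succeq0. \tag{1}$$

Algorithm 1 defines the method. As in [16], the distance of the dissimilar pair is left unperturbed. The problem in Step 4 is convex and has no norm penalty.

---
**Algorithm 1** DML with Block Dropout

1. **Input:** training triplets, a partition into $B$ blocks, a rate $q\in(0,1)$
2. For each triplet, define $\hat{\mathbf a}$ and $\hat{\mathbf b}$ by multiplying each block of $\mathbf a$ and of $\mathbf b$, independently, by $0$ with probability $q$ and by $1/(1-q)$ otherwise
3. Set $\hat{\mathbf z}=\hat{\mathbf a}-\hat{\mathbf b}$ and $\ell_{drop}=E\,[1+D(\hat{\mathbf z})-D(\mathbf a)]_+$, where $E$ is over the masks
4. **return** any $\hat M\succeq0$ that minimizes $\hat L_{drop}$ over the PSD cone to within $1/n$
---

THEOREM 1. *Fix $q\in(0,1)$. For every partition into $B$ blocks and every distribution, in either model, with probability at least $1-\delta$ all $M\succeq0$ satisfy*
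$$\mathrm{err}(M)\le C_q\Big(\hat L_{drop}(M)+\varepsilon_n(d\sqrt B)+\frac{\ln(1/\delta)}n\Big).$$
*The output of Algorithm 1 satisfies*
$$E\,\mathrm{err}(\hat M)\le C_q\Big(\inf_{U\succeq0}L_{drop}(U)+\varepsilon_n(d\sqrt B)\Big).$$

The proof is in Appendix A. It uses two effects of dropout. Put
$$\gamma=\frac q{1-q},\qquad Z=\mathbf a\mathbf a^\top+\mathbf b\mathbf b^\top,\qquad p=\langle P(Z),M\rangle .$$
First, dropout raises the mean distance of the similar pair, since $E\,D(\hat{\mathbf z})=D(\mathbf z)+\gamma p$. Second, it makes this distance fluctuate by at least order $D(\mathbf z)/\sqrt B$. A triplet with small loss must therefore have a gap of order at least $p+D(\mathbf z)/\sqrt B$. We show that any set of much more than $d\sqrt B$ triplets has a signed, weighted combination that nearly cancels. Because of this cancellation, some pattern on the set cannot be fitted with such gaps by any PSD matrix.

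### 3.2 Optimality and the PSD Constraint

In the triplet model, a *learner* may return any rule that takes $\mathbf x$ and the unordered pair $\{\mathbf x^+,\mathbf x^-\}$ and guesses which point is $\mathbf x^+$.

THEOREM 2. *Fix $q,\nu\in(0,1)$. There are $c>0$ and $B_0$, depending only on $q$ and $\nu$, such that the following holds when the blocks have equal size and $B\ge B_0$ is a power of two.*

*(a) In the triplet model, let $n\le c\,d\sqrt B$. For every learner there is a distribution on which some $U\succeq0$ has $\ell_{drop}\le\nu$ on every triplet, while the learner has expected error at least $1/4$.*

*(b) In the point model with two classes, the same holds for every learner that returns a symmetric matrix, with $1/216$ in place of $1/4$.*

*(c) If $U$ is only required to be symmetric, then (a) holds for all $n\le c\,d^2$.*

The proof is in Appendix B. Part (c) bears on the one-projection paradigm used in [16], where training is over symmetric matrices and the result is projected onto the PSD cone at the end. Theorem 1 applies to the projected matrix, with its own training loss. A small training loss before the projection gives no such guarantee, whatever is done to the matrix afterwards.

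## 4. COMPARISON WITH REGULARIZATION

### 4.1 The Induced Regularizer

Qian et al. [16] identify dropout with a regularizer by replacing the perturbed outer product with its expectation. In our setting this gives
$$\ell_{reg}=[1+E\,D(\hat{\mathbf z})-D(\mathbf a)]_+=[1-g+\gamma p]_+ .$$
Minimizing $\hat L_{reg}$ over the PSD cone is a semidefinite program. Since $\ell_{reg}\le\ell_0+\gamma p$, the upper bound below also covers a penalty placed outside the hinge. Define
$$V_{reg}=\min\Big\{\frac{dB}{\gamma^2},\ \frac{d^{3/2}}\gamma,\ d^2\Big\}.$$

THEOREM 3. *Let $0<q\le1/4$.*

*(a) Let $\lambda\in(0,1]$. For every partition into $B$ blocks and every distribution, in either model, with probability at least $1-\delta$ all $M\succeq0$ satisfy*
$$\mathrm{err}(M)\le(1+2\lambda)\,\hat L_{reg}(M)+\frac C\lambda\Big(\varepsilon_n(V_{reg})+\frac{\ln(1/\delta)}n\Big).$$

*(b) Suppose that $d\ge4$, the blocks have equal size, and $B\ge2$ is a power of two. In the triplet model, for every learner there is a distribution on which some $U\succeq0$ has $L_{reg}(U)=0$, while the learner has expected error at least $c\min\{1,V_{reg}/n\}$.*

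The proof is in Appendix C. Taking $q$ very small recovers the order $d^2$ for DML without dropout. Table 1 collects the results.

**Table 1: Order of the number of triplets at which a small training loss forces a small test error. The rate $q\le1/4$ is fixed, the blocks are equal, and $B$ is a large power of two.**

| Loss | Matrices | Number of triplets |
|---|---|---|
| plain hinge | PSD |  $d^2$ |
| dropout | symmetric | $d^2$ |
| induced regularizer | PSD | $\min\{dB,\ d^{3/2}\}$ |
| dropout | PSD | $d\sqrt B$ |

The rows of the table use different losses, so their worst cases need not be the same distribution. The next result compares the methods on common data.

PROPOSITION 1. *Let $0<q\le1/4$, let the blocks have equal size, and let $B\ge4$ be a power of two. There is a distribution of triplets with two properties.*

- *Some $U\succeq0$ has $L_{drop}(U)\le4\gamma/B$.*
- *For every sample of size $n\le cV_{reg}$, some $M\succeq0$ has $\hat L_{reg}(M)=0$ and $\mathrm{err}(M)\ge1/2$.*

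*The same statement holds with $\hat L_0$ and $d^2$ in place of $\hat L_{reg}$ and $V_{reg}$.*

For example, fix $q$ and take $B=\sqrt d$ and $n=\lceil d^{1.4}\rceil$. As $d$ grows, the expected error of Algorithm 1 on this distribution tends to zero by Theorem 1. On the same samples, the induced regularizer has a minimizer with error at least $1/2$. The proof is in Appendix D.

### 4.2 Existing Noise Schemes

The upper bounds do not depend on our particular masks. They need only noise that is large enough relative to both $\mathbf a$ and $\mathbf b$.

COROLLARY 1. *Suppose that all features lie in $[-1,1]$, and let $q\in(0,1)$.*

*(a) Theorem 1 holds with $B=d$ for the additive noise $\hat{\mathbf z}=\mathbf z+\mathcal N(0,qI)$ of [16].*

*(b) If all features are $\pm1$, Theorem 1 holds with $B=d$ for ordinary dropout, applied with independent masks to $\mathbf x$ and $\mathbf x^+$ without centering.*

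*(c) The bound of Theorem 3(a) holds with $\hat L_0(M)+q\,\mathrm{tr}M$ in place of $\hat L_{reg}(M)$, and with $\min\{d^{3/2}/q,\ d^2\}$ in place of $V_{reg}$.*

The proof is in Appendix E.

## 5. CONCLUSION

Dropout of the similar pair, centered at the dissimilar example, lowers the distribution-free sample complexity of DML from order $d^2$ to order $d\sqrt B$ at a fixed rate. The PSD constraint is needed for this gain. The induced regularizer explains all of the gain when single features are dropped, but only part of it for larger blocks.

Our constants are large, and we have not determined the dependence on the rate in Theorem 1. The results concern the triplet error. They do not cover the error of a nearest neighbor classifier, or triplets selected by a neighbor search. It is also open whether Algorithm 1 needs the factor $\ln^2(e+n/V)$.

## 6. REFERENCES

[1] N. Alon, D. Avdiukhin, D. Elboim, O. Fischer, and G. Yaroslavtsev. Optimal sample complexity of contrastive learning. In *ICLR*, 2024.

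[2] N. Alon, S. Hanneke, R. Holzman, and S. Moran. A theory of PAC learnability of partial concept classes. In *FOCS*, 2021.

[3] R. Arora, P. Bartlett, P. Mianjy, and N. Srebro. Dropout: Explicit forms and capacity control. In *ICML*, 2021.

[4] W. Banaszczyk. Balancing vectors and Gaussian measures of $n$-dimensional convex bodies. *Random Structures and Algorithms*, 12(4):351–360, 1998.

[5] Q. Cao, Z.-C. Guo, and Y. Ying. Generalization bounds for metric and similarity learning. *Machine Learning*, 102:115–132, 2016.

[6] J. Cavazza, P. Morerio, B. Haeffele, C. Lane, V. Murino, and R. Vidal. Dropout as a low-rank regularizer for matrix factorization. In *AISTATS*, 2018.

[7] M. B. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng, and A. Sidford. Uniform sampling for matrix approximation. In *ITCS*, 2015.

[8] K. R. Davidson and S. J. Szarek. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, volume 1, 2001.

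[9] J. Forster. A linear lower bound on the unbounded error probabilistic communication complexity. *JCSS*, 65(4):612–625, 2002.

[10] W. Hoeffding. Probability inequalities for sums of bounded random variables. *JASA*, 58:13–30, 1963.

[11] L. Jain, B. Mason, and R. Nowak. Learning low-dimensional metrics. In *NIPS*, 2017.

[12] R. Kyng, K. Luh, and Z. Song. Four deviations suffice for rank 1 matrices. *Advances in Mathematics*, 375:107366, 2020.

[13] A. Ledent, R. Alves, Y. Lei, and M. Kloft. Fine-grained generalization analysis of inductive matrix completion. In *NeurIPS*, 2021.

[14] A. W. Marcus, D. A. Spielman, and N. Srivastava. Interlacing families II: Mixed characteristic polynomials and the Kadison–Singer problem. *Annals of Mathematics*, 182:327–350, 2015.

[15] A. Pal, C. Lane, R. Vidal, and B. D. Haeffele. On the regularization properties of structured dropout. In *CVPR*, 2020.

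[16] Q. Qian, J. Hu, R. Jin, J. Pei, and S. Zhu. Distance metric learning using dropout: A structured regularization approach. In *KDD*, 2014.

[17] O. Shamir and S. Shalev-Shwartz. Matrix completion with the trace norm: Learning, bounding, and transducing. *JMLR*, 15:3401–3423, 2014.

[18] N. Verma and K. Branson. Sample complexity of learning Mahalanobis distance metrics. In *NIPS*, 2015.

[19] S. Wager, S. Wang, and P. Liang. Dropout training as adaptive regularization. In *NIPS*, 2013.

## APPENDIX

## A. PROOF OF THEOREM 1

For $\alpha,\beta\in(0,1]$, define the linear map
$$\Phi(S)=\alpha P(S)+\beta S .$$
It preserves the order $\preceq$. We say that $M\succeq0$ *violates* a triplet if $g\le0$, and *secures* it if $g>\langle\Phi(Z),M\rangle$. These two cases are disjoint. A set of triplets is *shattered* if, for every subset $I$, some $M_I\succeq0$ secures the triplets in $I$ and violates the others.

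### A.1 Shattered Sets Are Small

We use two published results.

- **Kyng, Luh and Song [12].** For any vectors $\mathbf y_t$, there are signs $\sigma_t$ with
$$\Big\|\sum_t\sigma_t\mathbf y_t\mathbf y_t^\top\Big\|\le4\,\Big\|\sum_t|\mathbf y_t|^2\,\mathbf y_t\mathbf y_t^\top\Big\|^{1/2},$$
where $\|\cdot\|$ is the spectral norm.
- **Banaszczyk [4].** If a convex body has standard Gaussian measure at least $1/2$, then any finite sequence of vectors of Euclidean length at most $1/5$ has a signed sum in that body.

LEMMA 1. *Every shattered set has size at most*
$$10^4\min\Big\{\frac d{\alpha\beta},\ \frac{d^{3/2}}\alpha,\ d^2\Big\}.$$

PROOF. Let $\tau_1,\dots,\tau_N$ be shattered, with witnesses $M_I$. The gap of $\tau_t$ is $\langle G_t,M\rangle$, where
$$G_t=\mathbf a_t\mathbf b_t^\top+\mathbf b_t\mathbf a_t^\top-\mathbf b_t\mathbf b_t^\top .$$
The $G_t$ are linearly independent. Indeed, if $\sum_tc_tG_t=0$ with some $c_t>0$, then pairing with $M_I$ for $I=\{t:c_t>0\}$ gives $0>0$. Hence $N\le d^2$, and every $Z_t$ is nonzero.

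Let $s_0>0$ be the minimum of $\langle G_t-\Phi(Z_t),M_I\rangle$ over all $I$ and all $t\in I$. Choose $\epsilon>0$ such that $\epsilon\,\mathrm{tr}M_I<s_0$ for every $I$.

*Step 1: reweighting.* For $\omega\in[0,1]^N$, put
$$S=\sum_t\omega_tZ_t,\qquad W=\Phi(S)+\epsilon I_d .$$
Since $W\succeq\alpha P(S)+\epsilon I_d$, and the latter matrix is block diagonal,
$$\sum_t\omega_t\,\mathrm{tr}(W^{-1}Z_t)\le\mathrm{tr}\big((\alpha P(S)+\epsilon I_d)^{-1}P(S)\big)\le\frac d\alpha. \tag{2}$$
Let $\eta=2d/(\alpha N)$. The map
$$\omega\mapsto\Big(\min\big\{1,\ \eta/\mathrm{tr}(W^{-1}Z_t)\big\}\Big)_{t\le N}$$
is continuous from $[0,1]^N$ to itself, so it has a fixed point by Brouwer's theorem. Use this $\omega$ from now on. Then $\omega_t\,\mathrm{tr}(W^{-1}Z_t)\le\eta$ for every $t$, with equality whenever $\omega_t<1$. Since $N\eta>d/\alpha$, inequality (2) shows that $\omega_{t_0}=1$ for some $t_0$.

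*Step 2: signs.* Define
$$\mathbf y_t=\sqrt{\omega_t}\begin{pmatrix}W^{-1/2}\mathbf a_t\\ W^{-1/2}\mathbf b_t\end{pmatrix}\in\mathbb R^{2d},\qquad \rho=\min_{\sigma\in\{\pm1\}^N}\Big\|\sum_t\sigma_t\mathbf y_t\mathbf y_t^\top\Big\| .$$
By Step 1, $|\mathbf y_t|^2\le\eta$. The two diagonal blocks of the PSD matrix $\sum_t\mathbf y_t\mathbf y_t^\top$ add up to $W^{-1/2}SW^{-1/2}\preceq I_d/\beta$. So this matrix has norm at most $2/\beta$, and [12] gives
$$\rho\le4\sqrt{2\eta/\beta}=8\sqrt{\frac d{\alpha\beta N}}. \tag{3}$$

A $2d\times2d$ matrix with i.i.d. standard Gaussian entries has expected spectral norm at most $2\sqrt{2d}$ [8]. So the spectral ball of radius $4\sqrt{2d}$ has Gaussian measure at least $1/2$. The matrices $\mathbf y_t\mathbf y_t^\top/(5\eta)$ have Frobenius norm at most $1/5$, and [4] gives
$$\rho\le20\eta\sqrt{2d}\le\frac{57\,d^{3/2}}{\alpha N}. \tag{4}$$

*Step 3: shattering forces $\rho>1/12$.* Take optimal signs. By negating all of them if necessary, assume $\sigma_{t_0}=1$. Each $d\times d$ block of the signed sum has norm at most $\rho$, so
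$$\sum_t\sigma_t\omega_tG_t\preceq3\rho W,\qquad \sum_t\sigma_t\omega_tZ_t\succeq-2\rho W .$$
Also,
$$\Phi(W)=(\alpha+\beta)\,\alpha P(S)+\alpha\epsilon I_d+\beta W\preceq3W .$$
Let $I=\{t:\sigma_t=1\}$. Then
$$\sum_{t\in I}\omega_t\Phi(Z_t)=\frac12\Phi(S)+\frac12\Phi\Big(\sum_t\sigma_t\omega_tZ_t\Big)\succeq\Big(\frac12-3\rho\Big)W-\frac\epsilon2I_d .$$
The matrix $M=M_I$ violates the triplets outside $I$ and secures those in $I$. Since $t_0\in I$ has weight one,
$$3\rho\langle W,M\rangle\ \ge\ \sum_{t\in I}\omega_t\langle G_t,M\rangle\ \ge\ s_0+\Big(\frac12-3\rho\Big)\langle W,M\rangle-\frac\epsilon2\,\mathrm{tr}M .$$
If $\rho\le1/12$, this gives $s_0\le\epsilon\,\mathrm{tr}M/2$, contrary to the choice of $\epsilon$. So $\rho>1/12$. Now (3) and (4) give $N<9216\,d/(\alpha\beta)$ and $N<684\,d^{3/2}/\alpha$. □

### A.2 From Shattering to Generalization

Let $\hat u(M)$ be the training average of the indicator that $M$ fails to secure a triplet. Invalid triples again contribute zero.

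LEMMA 2. *Suppose that every shattered set has size at most $v$, where $v$ is a positive integer. Let $m=n$ in the triplet model and $m=\lfloor n/3\rfloor$ in the point model. For every $\lambda\in(0,1]$,*
$$E\exp\Big(m\sup_{M\succeq0}\Big[\frac{\lambda}{1+2\lambda}\,\mathrm{err}(M)-\lambda\,\hat u(M)\Big]\Big)\le e^{\Lambda},\qquad \Lambda=Cv\ln^2\Big(e+\frac mv\Big).$$

PROOF. *Counting.* Fix a list of $2m$ triplets. Each $M\succeq0$ defines a partial labeling of the list. The label is $1$ on violated triplets, $0$ on secured ones, and undefined on the rest. Invalid triples always receive $0$. Following [2], we construct at most $e^\Lambda$ total labelings such that each partial labeling extends to one of them.

For a family $\mathcal H$ of partial labelings, let $s(\mathcal H)$ be the number of sets of positions that it shatters. Thus $s(\mathcal H)\ge1$ if $\mathcal H$ is nonempty, and $s(\emptyset)=0$. Let $\mathcal H_0$ and $\mathcal H_1$ be the subfamilies with labels $0$ and $1$ at a given position. A set shattered by either subfamily avoids that position. A set shattered by both remains shattered by $\mathcal H$ when the position is added. Hence
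$$s(\mathcal H_0)+s(\mathcal H_1)\le s(\mathcal H).$$

To extend a given partial labeling, start with the whole family and scan the positions in order. At each position, propose the label $y$ with the larger $s(\mathcal H_y)$, choosing $0$ in a tie. If the given label is defined and equals $1-y$, output $1-y$ and replace $\mathcal H$ by $\mathcal H_{1-y}$. Otherwise output $y$ and keep $\mathcal H$.

Each replacement at least halves $s(\mathcal H)$, and the given labeling always stays in $\mathcal H$. If $v\le2m$, then initially $s(\mathcal H)\le(2em/v)^v$. So there are at most $J=v\log_2(2em/v)$ replacements, and $J\ge v$. The output is determined by the set of positions at which replacements occur. There are therefore at most $(2em/v)^J$ outputs. If $v>2m$, there are at most $2^v$. Both numbers are at most $e^\Lambda$.

*Independent triplets.* Let $\lambda'=\ln(2-e^{-\lambda})$, so that $\lambda/(1+2\lambda)\le\lambda'\le\lambda$. Introduce an independent copy $\tau'_1,\dots,\tau'_m$ of the sample. By Jensen's inequality, the left side of the lemma is at most
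$$E\sup_{M\succeq0}\ \exp\sum_{t\le m}\Big(\lambda'\,\mathbf 1[M\text{ violates }\tau'_t]-\lambda\,\mathbf 1[M\text{ fails to secure }\tau_t]\Big).$$
Condition on the $2m$ triplets, and swap the members of each pair independently at random. The extension $f$ of the labeling of $M$ lies between the two indicators. So the conditional expectation is at most
$$\sum_f\ \prod_{t\le m}E_{swap}\,e^{\lambda'f(\tau'_t)-\lambda f(\tau_t)} .$$
Each factor is $1$, or $e^{\lambda'-\lambda}\le1$, or $(e^{\lambda'}+e^{-\lambda})/2=1$. The sum is thus at most $e^\Lambda$.

*Labeled points.* As in [10], $\hat u$ is the mean, over all permutations of the points, of its average on $m$ disjoint triples. These triples are i.i.d. for each permutation. Convexity of the supremum and of the exponential reduces the claim to the previous case. □

Since $m\ge n/5$, Markov's inequality shows that with probability at least $1-\delta$, all $M\succeq0$ satisfy
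$$\mathrm{err}(M)\le(1+2\lambda)\,\hat u(M)+\frac C\lambda\Big(\varepsilon_n(v)+\frac{\ln(1/\delta)}n\Big). \tag{5}$$
Jensen's inequality with $\lambda=1$ also gives
$$E\sup_{M\succeq0}\big[\mathrm{err}(M)-3\hat u(M)\big]\le C\varepsilon_n(v). \tag{6}$$

### A.3 Dropout Enforces a Gap

LEMMA 3. *Let $\hat{\mathbf z}=\mathbf z+\xi$, where $\xi=\sum_l\zeta_l\mathbf w_l$ for fixed vectors $\mathbf w_l$. Suppose that the $\zeta_l$ are independent and centered, with $E\zeta_l^2=1$ and $E\zeta_l^4\le K$ for some $K\ge3$. Suppose also that $E\xi\xi^\top\succeq\kappa P(Z)$ for some $\kappa>0$. Put*
$$\alpha=\min\Big\{\frac\kappa8,\ \frac1{40}\sqrt{\frac\kappa{2K}},\ \frac16\Big\},\qquad\beta=\frac\alpha{\sqrt B}.$$
*If $M\succeq0$ fails to secure the triplet, then $\Pr[D(\hat{\mathbf z})\ge D(\mathbf a)]\ge1/(36K)$.*

PROOF. Write
$$X=D(\hat{\mathbf z})-D(\mathbf z)=Y+Q,\qquad Y=2\xi^\top M\mathbf z,\qquad Q=D(\xi)\ge0 .$$
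We must bound $\Pr[X\ge g]$ from below.

We have $EQ\ge\kappa p$. By (1) and $Z\succeq\mathbf z\mathbf z^\top/2$, we also have $EY^2\ge2\kappa D(\mathbf z)^2/B$. Expanding the fourth powers gives
$$EY^4\le K(EY^2)^2,\qquad EQ^2\le K(EQ)^2 .$$
By Hölder's inequality, $E|Y|\ge\|Y\|_2/\sqrt K$.

Let $\mu=E[X]_+$. Then $\mu\ge EX=EQ$. Since $Q\ge0$ and $EY=0$, also $\mu\ge E[Y]_+=E|Y|/2$. Consequently
$$\mu\ge\max\Big\{\kappa p,\ \sqrt{\frac\kappa{2KB}}\,D(\mathbf z)\Big\},\qquad \big\|[X]_+\big\|_2\le\|Y\|_2+\|Q\|_2\le3\sqrt K\,\mu .$$
If $\mu>0$, the Paley–Zygmund inequality gives $\Pr[X\ge\mu/2]\ge1/(36K)$. If $\mu=0$, then $Y=Q=0$ almost surely, and the same bound holds.

It remains to show that $g\le\mu/2$. From $D(\mathbf a)=D(\mathbf z)+g$ and $D(\mathbf b)\le2D(\mathbf a)+2D(\mathbf z)$, we get $\langle Z,M\rangle\le5D(\mathbf z)+3g$. Since the triplet is not secured,
$$(1-3\beta)\,g\le\alpha p+5\beta D(\mathbf z).$$
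As $\beta\le1/6$, this gives $g\le2\alpha p+10\beta D(\mathbf z)\le\mu/2$. □

PROOF OF THEOREM 1. The noise of Algorithm 1 satisfies Lemma 3 with $\kappa=\gamma$ and with $K$ depending only on $q$. The vectors $\mathbf w_l$ are the $2B$ vectors $\sqrt\gamma\,\mathbf a_{[l]}$ and $-\sqrt\gamma\,\mathbf b_{[l]}$. The hinge is at least $1$ when $D(\hat{\mathbf z})\ge D(\mathbf a)$, so
$$\hat u(M)\le36K\,\hat L_{drop}(M).$$
By Lemma 1, shattered sets have size at most $10^4\alpha^{-2}d\sqrt B$, and $\alpha$ depends only on $q$. The first claim is now (5) with $\lambda=1$. The second follows from (6), since $E\hat L_{drop}(\hat M)\le L_{drop}(U)+1/n$ for every $U\succeq0$. □

## B. PROOF OF THEOREM 2

### B.1 A Family of Metrics

Let $B\ge2$ be a power of two. Put $B'=B/2$ and $s=d/B$, and let $H$ be a $B'\times B'$ Hadamard matrix. Divide the blocks into two halves. Let $\mathbf e_{l,i}$ and $\mathbf e'_{l,i}$ be the $i$-th coordinate vectors of block $l$ in the first and second half. For $r\le B'$ and $i\le s$, define
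$$\mathbf u_{(r,i)}=\sum_{l\le B'}H_{rl}\,\mathbf e_{l,i},\qquad \mathbf v_{(r,i)}=\sum_{l\le B'}H_{rl}\,\mathbf e'_{l,i}.$$
These vectors are orthogonal, and each has squared length $B'$.

Choose positive integers $h\le d/2$ and $R\le B'$, and a number $\varphi>0$. Put $\theta=R/B'$. Select $h$ of the vectors $\mathbf u_{(r,i)}$, using each value of $i$ at most $\lceil h/s\rceil$ times, and call them $\mathbf u_1,\dots,\mathbf u_h$. Let $\mathbf v_k$ range over the $Rs=\theta d/2$ vectors $\mathbf v_{(r,i)}$ with $r\le R$.

For an array $\sigma_{jk}\in\{-1,0,1\}$, define $F:\mathbb R^d\to\mathbb R^h$ by
$$F\mathbf y=\frac1{B'}\sum_j\langle\mathbf u_j,\mathbf y\rangle\,\mathbf e_j+\frac\varphi{B'}\sum_k\langle\mathbf v_k,\mathbf y\rangle\sum_j\sigma_{jk}\,\mathbf e_j,$$
where the $\mathbf e_j$ are the coordinate vectors of $\mathbb R^h$. Let $M_\sigma=F^\top F$. Then $F\mathbf u_j=\mathbf e_j$ and $F\mathbf v_k=\varphi\sum_j\sigma_{jk}\mathbf e_j$.

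We need bounds on the images of single blocks. The vector $F(\mathbf u_j)_{[l]}$ has at most $\lceil h/s\rceil$ nonzero entries, each equal to $\pm1/B'$. For $k=(r,i)$, coordinate $j'$ of $F(\mathbf v_k)_{[l]}$ is
$$\pm\frac\varphi{B'}\sum_{r'\le R}H_{r'l}\,\sigma_{j',(r',i)} .$$
Write $\pi(\mathbf y)=\sum_l|F\mathbf y_{[l]}|^2$, so that $p=\pi(\mathbf a)+\pi(\mathbf b)$. Orthogonality of the rows of $H$ gives, for every $j'$,
$$\sum_l\langle F(\mathbf u_j)_{[l]},\mathbf e_{j'}\rangle^2\le\frac2B,\qquad \sum_l\langle F(\mathbf v_k)_{[l]},\mathbf e_{j'}\rangle^2\le\theta\varphi^2, \tag{7}$$
and
$$\pi(\mathbf u_j)\le\frac2B+\frac{2h}d,\qquad \pi(\mathbf v_k)\le\theta\varphi^2h. \tag{8}$$

For $\sigma_{jk}=\pm1$, define the triplet
$$\tau_{jk}=(\mathbf u_j,\ \sigma_{jk}\mathbf v_k,\ -\sigma_{jk}\mathbf v_k).$$
It has $\mathbf a=\mathbf u_j+\sigma_{jk}\mathbf v_k$ and $\mathbf b=2\sigma_{jk}\mathbf v_k$, and its gap under $M_\sigma$ is $4\varphi$. There are $N=h\theta d/2$ such triplets.

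The unordered pair $\{\pm\mathbf v_k\}$ does not reveal $\sigma_{jk}$. So if the signs are independent and uniform, any learner errs with probability $1/2$ on each triplet that is absent from its sample. In each lower bound below we average over the signs, which yields one fixed array that is bad for the given learner.

### B.2 The Three Lower Bounds

PROOF OF (a). Let $\theta$ be a small power of $1/2$, to be fixed in terms of $q$ and $\nu$. Let $B_0=8/\theta$, so that $R=\theta B'\ge4$. Take $h=\lfloor\sqrt R\rfloor$ and $\varphi=1/h$.

Then $2/B=\theta/R\le\theta\varphi^2$, so both sums in (7) are at most $\theta\varphi^2$. For any $\mathbf y,\mathbf y'$ among the $\mathbf u_j$ and $\mathbf v_k$, it follows that
$$\pi(\mathbf y)\le\theta\varphi,\qquad\sum_l\langle F\mathbf y_{[l]},F\mathbf y'\rangle^2\le\theta\varphi^2. \tag{9}$$
The first bound is the sum of (7) over $j'$. The second is (7) if $\mathbf y'=\mathbf u_{j'}$. If $\mathbf y'=\mathbf v_k$, it follows from the first bound and $|F\mathbf v_k|^2\le\varphi$.

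Consider any triplet whose three points are combinations of the $\mathbf u_j$ and $\mathbf v_k$, each with coefficients of absolute sum at most $7$. In the notation of Lemma 3, (9) and the triangle inequality give
$$EQ\le C\gamma\theta\varphi,\qquad EY^2\le C\gamma\theta\varphi^2 .$$
Hence $E|X|\le C_q\sqrt\theta\,\varphi$ under $M_\sigma$. If the triplet has gap at least $4\varphi$, then $U=M_\sigma/(4\varphi)$ has
$$\ell_{drop}\le\frac{E|X|}{4\varphi}\le\nu, \tag{10}$$
provided that $\theta$ is small enough.

Now take the uniform distribution on the $\tau_{jk}$. Their number is $N\ge c\,\theta^{3/2}d\sqrt B$. If $n\le N/2$, at least half of them are absent from the sample, so the expected error is at least $1/4$. □

PROOF OF (b). Keep these parameters, but set $\sigma_{1k}=0$ for all $k$. Let $t=(j,k)$ range over the $N'\ge N/2$ pairs with $j\ge2$. Define
$$\mathbf w_t(\epsilon)=5\mathbf u_1+\mathbf u_j+\epsilon\,\mathbf v_k,\qquad\epsilon=\pm1 .$$
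To draw a point, choose $t$ uniformly. With probability $1/3$ each, output

- the origin, in class 1;
- the point $-\mathbf w_t(-\sigma_t)$, in class 1;
- the point $\mathbf w_t(\sigma_t)$, in class 2.

Under $M_\sigma$ we have
$$D\big(\mathbf w_t(\pm\sigma_t)\big)=26+\varphi^2(h-1)\pm2\varphi .$$
So every valid triplet whose first point is the origin has gap at least $4\varphi$.

The nonzero points form two clouds. Squared distances are at most $16$ within a cloud, between $25$ and $29$ from a cloud to the origin, and at least $100$ between the clouds. Every other valid triplet therefore has gap at least $9\ge4\varphi$. Thus (10) holds for all valid triplets.

Let $n\le N'/2$, and condition on the sample and on the learner's matrix $\hat M$. The signs of the unseen indices are still independent and uniform. For unseen $t$ and $t'$, let $e(t,t')$ be the probability that $\hat M$ errs on
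$$\big(0,\ -\mathbf w_t(-\sigma_t),\ \mathbf w_{t'}(\sigma_{t'})\big).$$
For $t\ne t'$, this is the probability under $\hat M$ that $D(\mathbf w_t(\epsilon))\ge D(\mathbf w_{t'}(\epsilon'))$, with $\epsilon,\epsilon'$ independent and uniform. Hence $e(t,t')+e(t',t)\ge1$. Similarly, $e(t,t)\ge1/2$.

Each of these triples has probability $1/(27N'^2)$, and at least $N'/2$ indices are unseen. The expected error is at least $\frac1{27}\cdot\frac14\cdot\frac12=\frac1{216}$. □

PROOF OF (c). Now let both $j$ and $k$ range over all pairs $(r,i)$ with $r\le R$. This gives $\theta^2d^2/4$ triplets $\tau_{jk}$. Put
$$\Sigma=\frac1{B'^2}\sum_{j,k}\sigma_{jk}\,\mathbf u_j\mathbf v_k^\top,\qquad U=\frac{\Sigma+\Sigma^\top}4 .$$
Every $\tau_{jk}$ has gap $1$ under $U$. Orthogonality of the rows of $H$ gives
$$\sum_l\big((\mathbf u_j)_{[l]}^\top\Sigma\mathbf v_k\big)^2=\sum_l\big(\mathbf u_j^\top\Sigma(\mathbf v_k)_{[l]}\big)^2=\theta,\qquad \sum_{l,l'}\big((\mathbf u_j)_{[l]}^\top\Sigma(\mathbf v_k)_{[l']}\big)^2=\theta^2 .$$
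Write $\hat{\mathbf z}-\mathbf z=\xi_1+\xi_2$ according to the two halves of the blocks. The blocks of $\mathbf u_j$ in $\xi_1$, and those of $\mathbf v_k$ in $\xi_2$, have independent centered coefficients. Their variances are $\gamma$ and $5\gamma$, respectively. Under $U$,
$$2X=-\sigma_{jk}\,\xi_1^\top\Sigma\mathbf v_k+\mathbf u_j^\top\Sigma\xi_2+\xi_1^\top\Sigma\xi_2 .$$
The three terms are uncorrelated, so $4EX^2=6\gamma\theta+5\gamma^2\theta^2$. Hence $\ell_{drop}\le E|X|\le\nu$ for small $\theta$. The uniform distribution on these triplets completes the proof as in (a). □

## C. PROOF OF THEOREM 3

PROOF OF (a). Take $\alpha=\gamma/2$ and $\beta=\gamma/(2B)$. By (1), $\langle\Phi(Z),M\rangle\le\gamma p$ for all $M\succeq0$. A triplet that is not secured therefore has $\ell_{reg}\ge1$, so $\hat u\le\hat L_{reg}$. By Lemma 1, shattered sets have size at most $4\cdot10^4\,V_{reg}$. Now apply (5). □

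PROOF OF (b). Use the family of Appendix B.1 with $\theta=1$ and
$$h=\Big\lfloor\min\Big\{\frac B{10\gamma^2},\ \frac{\sqrt{d/10}}\gamma,\ \frac d2\Big\}\Big\rfloor,\qquad\varphi=\frac1{5\gamma h}.$$
Since $\gamma\le1/3$ and $d\ge B\ge2$, we have $h\ge1$. So $N=hd/2\ge cV_{reg}$. By (8), each $\tau_{jk}$ satisfies
$$\gamma p=\gamma\big(\pi(\mathbf u_j)+5\pi(\mathbf v_k)\big)\le\frac{2\gamma}B+\frac{2\gamma h}d+5\gamma\varphi^2h\le3\varphi .$$
Its gap is $4\varphi$, so $U=M_\sigma/\varphi$ has $\ell_{reg}=0$.

Give mass $w=\min\{1/N,\,1/(2n)\}$ to each triplet except one, which receives the remaining mass. Since $d\ge4$, we have $N\ge2$. The expected error of any learner is at least
$$\tfrac12(N-1)\,w\,(1-w)^n\ \ge\ \frac{Nw}8\ \ge\ c\min\Big\{1,\frac{V_{reg}}n\Big\}.\qquad\square$$

## D. PROOF OF PROPOSITION 1

PROOF. Carry out the construction from the proof of Theorem 3(b) on $B/2$ of the blocks. It has $N\ge cV_{reg}$ index pairs $(j,k)$. Let $\mathbf w$ be the sum of one coordinate vector from each of the other $B/2$ blocks. Take the uniform distribution on the triplets
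$$(\mathbf u_j+\mathbf w,\ \mathbf v_j^{\,k}+\mathbf w,\ -\mathbf v_j^{\,k}),\qquad\text{where }\mathbf v_j^{\,k}=\mathbf v_k .$$
Under $U=(2/B)^2\,\mathbf w\mathbf w^\top$, every triplet has $D(\mathbf z)=0$ and $D(\mathbf a)=1$. Hence $\ell_{drop}=E\,D(\hat{\mathbf z})=\gamma p=4\gamma/B$.

Given a sample of size at most $N/2$, set $\sigma_{jk}=1$ on the observed pairs and $\sigma_{jk}=-1$ on the others. Extend $M_\sigma/\varphi$ by zero to the remaining blocks. This PSD matrix has $\ell_{reg}=0$ on the observed triplets and gap $-4$ on all the others. So its error is at least $1/2$.

For the plain hinge loss, use the same construction with $h=d/4$ and $\varphi=1$. Then $N=d^2/16$. □

## E. PROOF OF COROLLARY 1

PROOF. Let $B=d$. All entries of $\mathbf a$ and $\mathbf b$ lie in $[-2,2]$, so $P(Z)\preceq8I_d$.

In (a), the noise has covariance $qI_d$, and Lemma 3 applies with $\kappa=q/8$ and $K=3$. In (b), it has covariance $2\gamma I_d$, and Lemma 3 applies with $\kappa=\gamma/4$ and $K$ depending only on $q$. In both cases, the rest of the proof of Theorem 1 is unchanged.

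For (c), apply Theorem 3(a) at the rate for which $\gamma=q/8$. Since $p\le8\,\mathrm{tr}M$, the resulting loss satisfies $\ell_{reg}\le\ell_0+q\,\mathrm{tr}M$. □
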